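# Global complexity and quadratic convergence of a predictor–corrector smoothing Newton method for semidefinite programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Fischer–Burmeister predictor–corrector method of Wu and Chen is known to converge when the initial residual is small compared with a strictly feasible point. It is known to converge superlinearly when, in addition, its neighborhood is wide enough and all generalized Jacobians at the limit are invertible. We analyze the same algorithm under weaker hypotheses. For arbitrary data and any starting point, either the residual tends to zero or the iterates yield approximate certificates of infeasibility. If the optimality conditions have a solution of norm $d$, then a residual $\varepsilon$ is reached in $O((d+\Gamma)/\varepsilon)$ iterations for fixed algorithm parameters, where $\Gamma$ depends only on the initial duality gap, the initial smoothing parameter, the dimension and the neighborhood. A family of $2\times2$ problems attains the order $d/\varepsilon$. If the solution set is nonempty and bounded and a Lipschitz error bound holds, the convergence is linear. If the solution is also unique, the convergence is Q-quadratic when $\beta^2>1+2z$ and only linear when $\beta^2<1+2z$. Here $\beta$ is the width of the neighborhood and $z$ is the defect of strict complementarity.

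2020 *Mathematics subject classification*: primary 90C22; secondary 90C33, 90C60.

*Keywords and phrases*: semidefinite programming, Fischer–Burmeister function, smoothing Newton method, iteration complexity, error bound, quadratic convergence.

## 1. Introduction

Given symmetric $n\times n$ matrices $C,A_1,\dots,A_m$ and a vector $b\in\mathbb R^m$, we study the semidefinite programming (SDP) problem

$$(P)\qquad \min\ C\bullet X\quad\text{subject to}\quad A_i\bullet X\ge b_i\ \ (i=1,\dots,m),\quad X\succeq0,$$

together with its dual

$$(D)\qquad \max\ b^Ty\quad\text{subject to}\quad \sum_{i=1}^m y_iA_i\preceq C,\quad y\ge0.$$

Smoothing Newton methods replace the optimality conditions of this pair by smooth equations with a parameter $\mu>0$. They apply Newton's method while the residual is kept below $\beta\mu$ and $\mu$ is driven to zero. For SDP they go back to Chen and Tseng [3] and Kanzow and Nagel [12].

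Wu and Chen [19] gave a predictor–corrector method of this kind, based on the Fischer–Burmeister function. Their global result [19, Theorem 9] assumes a strictly feasible pair whose eigenvalues and slacks all exceed $2\beta\mu_0$. Since the initial residual is at most $\beta\mu_0$, this restricts the starting point, and no rate is obtained. Their local result [19, Theorem 10] gives $\mu_{k+1}=o(\mu_k)$ if, in addition, $\beta^2>1+2(n+m)$ and every generalized Jacobian at an accumulation point is invertible.

The related literature has three strands.

The first concerns global convergence, which has been obtained under other hypotheses by changing the method. Examples are a coercive smoothing function [11] and proximal terms [4].

The second concerns complexity. For linear complementarity problems, the bounds in [1] depend on condition numbers of the matrix, and the bound in [10] is of order $\varepsilon^{-6}\log\varepsilon^{-1}$. Recently Dai, Diao, Liu and Zhang [6] constructed a smoothing method for symmetric cone programs of rank $N$ that needs $O(\sqrt N\log(1/\varepsilon))$ iterations. It assumes strict feasibility, uses the Chen–Harker–Kanzow–Smale function, and measures proximity in a self-concordant local norm instead of by the Euclidean residual.

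The third concerns fast local convergence. For smoothing methods, strict complementarity was removed by Chan and Sun [2] and by Liang, Sun and Toh [13], but primal and dual nondegeneracy remain. Results without nondegeneracy are available for other algorithms, under other regularity conditions. These include corrected or regularized semismooth Newton methods [7, 8] and a higher-order interior point method [14].

In this paper we leave the algorithm of [19] unchanged and strengthen both of its theorems.

* Theorem 8 holds for all data and all starting points. Either $\mu_k\to0$, or the iterates give approximate infeasibility certificates. We obtain $\mu_k=O(k^{-1/2})$ if $(P)$ and $(D)$ are feasible, even with a positive duality gap, and $\mu_k=O(1/k)$ if the optimality conditions are solvable. Under strict feasibility the iterates are bounded, however large $\beta\mu_0$ is.
* Theorem 10 gives linear convergence when the solution set is nonempty and bounded and a Lipschitz error bound holds.
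* Theorem 12 gives Q-quadratic convergence of the whole sequence when, in addition, the solution is unique and $\beta$ exceeds an explicit threshold. Below the threshold the convergence is only linear. The hypothesis is strictly weaker than that of [19, Theorem 10], and it covers problems that are neither nondegenerate nor strictly complementary (Example 13).
* Theorem 14 shows that the bound for solvable problems is attained in the worst case. So the method, unlike that of [6], is not polynomial.

As far as we know, no iteration bound valid for every solvable SDP was available for the methods of [3, 12, 19].

The proofs rest on one observation. The duality gap is a linear function of the iterate, and the quantity that forces a short step also makes the gap at the full Newton point very negative. Every short step therefore lowers the gap by a fixed multiple of $\mu^2$. This is patterned on the analysis of the damped Newton method for self-concordant functions [15], with the duality gap in place of the barrier. The main difficulty is that the matrices in the Fischer–Burmeister function do not commute.

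We use the following notation. We put $N=n+m$. Let $\mathcal E$ be the space of symmetric block diagonal matrices with one block of order $n$ and $m$ blocks of order one, with $\langle A,B\rangle=A\bullet B=\operatorname{tr}(AB)$. We write $\|\cdot\|$ for the Frobenius norm and for the induced Euclidean norm on tuples, and $\|\cdot\|_2$ for the spectral norm. Put $L_A[B]=AB+BA$. If $A\succ0$ has eigenvalues $a_i$, then $L_A$ is invertible, and $a_i+a_j\ge2\sqrt{a_ia_j}$ gives

$$\|L_A^{-1}[B]\|\le\tfrac12\|A^{-1/2}BA^{-1/2}\|.\tag{1}$$

## 2. Reformulation of the optimality conditions

No feasibility assumption is made unless it is stated. For $W=\operatorname{diag}(X,y_1,\dots,y_m)\in\mathcal E$, let

$$G(W)=\operatorname{diag}\Big(C-\sum_{i=1}^m y_iA_i,\ A_1\bullet X-b_1,\ \dots,\ A_m\bullet X-b_m\Big).$$

Then $G(W)=MW+G(0)$, where the linear map $M$ satisfies $\langle U,MU\rangle=0$ for all $U\in\mathcal E$. On the affine space $\mathcal A=\{Y=(W,D):D=G(W)\}$, the duality gap

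$$g(Y)=\langle W,D\rangle=\langle G(0),W\rangle=C\bullet X-b^Ty$$

is linear in $W$. For $Y,\tilde Y\in\mathcal A$ we have $\langle W-\tilde W,D-\tilde D\rangle=0$, that is,

$$\langle W,\tilde D\rangle+\langle D,\tilde W\rangle=g(Y)+g(\tilde Y).\tag{2}$$

The solutions of the optimality conditions form the closed convex set

$$\mathcal S=\{Y\in\mathcal A:\ W\succeq0,\ D\succeq0,\ g(Y)=0\}.$$

If $(P)$ and $(D)$ are strictly feasible, then $\mathcal S$ is nonempty by SDP duality and bounded by (2).

For $T=(Y,\mu)=(W,D,\mu)$ define

$$\phi(T)=W+D-(W^2+D^2+2\mu^2I)^{1/2},\qquad H(T)=\big(\phi(T),\ G(W)-D,\ \mu\big).$$

By [18], $\phi(Y,0)=0$ if and only if $W\succeq0$, $D\succeq0$ and $WD=0$. Hence $H(T)=0$ if and only if $Y\in\mathcal S$ and $\mu=0$. For $\beta>1$ we work in the neighborhood

$$\mathcal N(\beta)=\{(Y,\mu):\ Y\in\mathcal A,\ \mu>0,\ \|H(Y,\mu)\|\le\beta\mu\}.$$

To every $T$ with $\mu>0$ we attach

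$$R=(W^2+D^2+2\mu^2I)^{1/2},\qquad F=\phi(T),\qquad h=(\|F\|^2+\mu^2)^{1/2},$$

$$P=R-D=W-F,\qquad Q=R-W=D-F.$$

Thus $R=P+Q+F$. On $\mathcal N(\beta)$ we have $\mu\le h=\|H(T)\|\le\beta\mu$.

**Lemma 1.** *If $\mu>0$, then $R\pm W\succ0$, $R\pm D\succ0$, and*

$$PQ+QP=F^2+2\mu^2I,\tag{3}$$

$$Q\succeq\mu^2P^{-1},\qquad P\succeq\mu^2Q^{-1},\qquad P+Q\succeq2\mu I,\qquad\|P^{1/2}Q^{1/2}\|_2\le h.\tag{4}$$

*In particular, $W\succeq-\beta\mu I$ and $D\succeq-\beta\mu I$ on $\mathcal N(\beta)$.*

**Proof.** The first assertion follows from $R^2\succ W^2$, $R^2\succ D^2$ and the operator monotonicity of the square root. In particular $P,Q\succ0$. Expanding $(P+Q+F)^2=(P+F)^2+(Q+F)^2+2\mu^2I$ gives (3).

The matrix $PQ$ is similar to $P^{1/2}QP^{1/2}$, so its eigenvalues are real. If $PQx=\lambda x$ with $\|x\|=1$, then (3) gives $\lambda=\mu^2+\frac12\|Fx\|^2$. Hence $\mu^2I\preceq P^{1/2}QP^{1/2}\preceq h^2I$, which implies (4). The last assertion follows from $W=P+F$ and $D=Q+F$. ∎

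**Lemma 2.** *Let $\mu>0$ and $Z=\nabla\phi(T)(U,V,\tau)$. Then $\nabla\phi(T)T=F$, and*

$$L_R[Z]=L_Q[U]+L_P[V]-4\mu\tau I,\tag{5}$$

$$L_Q[U-Z]+L_P[V-Z]=L_F[Z]+4\mu\tau I,\tag{6}$$

$$\|Z\|\le3\|U\|+3\|V\|+\sqrt{2N}\,|\tau|.\tag{7}$$

*Consequently $\phi$ is Lipschitz continuous on $\mathcal E\times\mathcal E\times\mathbb R_+$, and $\|\phi(Y,\mu)-\phi(Y,0)\|\le\sqrt{2N}\mu$.*

**Proof.** The function $\phi$ is smooth for $\mu>0$ and positively homogeneous, so $\nabla\phi(T)T=F$. Differentiating $R^2$, as in [12], shows that the derivative $\dot R=U+V-Z$ of $R$ satisfies

$$L_R[\dot R]=L_W[U]+L_D[V]+4\mu\tau I.$$

This is (5), and (6) follows from $R=P+Q+F$.

In an eigenbasis of $R$, with eigenvalues $r_i$, we have $|(WU)_{ij}|/(r_i+r_j)\le|(R^{-1}WU)_{ij}|$. Since $\|R^{-1}W\|_2\le1$, this gives $\|L_R^{-1}L_W[U]\|\le2\|U\|$. The same bound holds for $D$ and $V$. Together with $R\succeq\sqrt2\mu I$, this proves (7). The last statement follows by integration and continuity. ∎

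## 3. Estimates for the Newton direction in the neighborhood $\mathcal N(\beta)$

At a point $T$ with $\mu>0$ we measure pairs of matrices by the norm

$$\|(U,V)\|_T=\max\{\|P^{-1/2}UP^{-1/2}\|,\ \|Q^{-1/2}VQ^{-1/2}\|\}.$$

It is used only in the analysis. The trace computation in the next proof is a quantitative form of the argument for the existence of the Alizadeh–Haeberly–Overton direction in [16]; compare also [12, Lemma 4.2].

**Lemma 3.** *Let $\mu>0$, $U,V\in\mathcal E$ and $\delta=\|(U,V)\|_T$. Then*

$$\langle U,V\rangle\le\tfrac12\delta\,\|L_Q[U]+L_P[V]\|-\mu^2\delta^2.\tag{8}$$

*In particular, $\nabla H(T)$ is invertible.*

**Proof.** By symmetry we may assume $\delta=\|P^{-1/2}UP^{-1/2}\|$. Put $B=L_Q[U]+L_P[V]$ and $\Xi=L_P^{-1}[U]$. Then $\|\Xi\|\le\delta/2$ by (1), and

$$\langle U,V\rangle=\langle\Xi,L_P[V]\rangle=\langle\Xi,B\rangle-\langle L_Q[\Xi],L_P[\Xi]\rangle.$$

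By (3) and (4),

$$\begin{aligned}\langle L_Q[\Xi],L_P[\Xi]\rangle&=2\operatorname{tr}(\Xi P\Xi Q)+\operatorname{tr}\big(\Xi^2(PQ+QP)\big)\\&\ge2\mu^2\operatorname{tr}(\Xi P\Xi P^{-1})+2\mu^2\|\Xi\|^2\\&=\mu^2\|P^{1/2}\Xi P^{-1/2}+P^{-1/2}\Xi P^{1/2}\|^2=\mu^2\delta^2.\end{aligned}$$

This proves (8).

If $\nabla H(T)(U,V,\tau)=0$, then $\tau=0$, $V=MU$ and, by (5), $B=0$. Now (8) gives $0\le-\mu^2\delta^2$, so $U=V=0$. ∎

The invertibility statement is [19, Lemma 5]. The next lemma bounds the linearization error of $\phi$ without reference to the size of $W$ and $D$.

**Lemma 4.** *Let $\mu>0$, $\Delta=(U,V,\tau)$, $Z=\nabla\phi(T)\Delta$ and $\delta=\|(U-Z,V-Z)\|_T$. If $t\ge0$, $t\delta<1$ and $\mu+t\tau>0$, then*

$$\|\phi(T+t\Delta)-F-tZ\|\le\frac{t^2}{1-t\delta}\left(\frac{\|Z\|^2+2\sqrt N\tau^2}{\mu}+2h\delta^2\right).\tag{9}$$

**Proof.** Put $u=U-Z$, $v=V-Z$ and $\dot R=U+V-Z$. Let $R_t$ be the matrix $R$ at $T+t\Delta$. The left side of (9) is $\|E\|$, where $E=R_t-R-t\dot R$. The terms of order zero and one in $t$ cancel in

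$$R_t^2-(R+t\dot R)^2=t^2(U^2+V^2+2\tau^2I-\dot R^2).\tag{10}$$

Also $U^2+V^2-\dot R^2=Z^2-uv-vu$. With $\bar R=R_t+R+t\dot R$, we obtain

$$L_{\bar R}[E]=2t^2(Z^2+2\tau^2I-uv-vu).$$

Since $R=P+D$ and $\dot R=u+V$, Lemma 1 at $T+t\Delta$ gives

$$\bar R=(P+tu)+(R_t+D+tV)\succeq(1-t\delta)P.$$

In the same way $\bar R\succeq(1-t\delta)Q$. Hence $\bar R\succeq(1-t\delta)\mu I$ by (4), and

$$\|\bar R^{-1/2}(Z^2+2\tau^2I)\bar R^{-1/2}\|\le\frac{\|Z\|^2+2\sqrt N\tau^2}{(1-t\delta)\mu}.$$

Next, $\bar R^{-1/2}uv\bar R^{-1/2}$ equals

$$(\bar R^{-1/2}P^{1/2})\,(P^{-1/2}uP^{-1/2})\,(P^{1/2}Q^{1/2})\,(Q^{-1/2}vQ^{-1/2})\,(Q^{1/2}\bar R^{-1/2}).$$

By (4), its norm is at most $h\delta^2/(1-t\delta)$. The same holds for its transpose, and (9) follows from (1). ∎

For $T\in\mathcal N(\beta)$ and a *target* $\mu^+\in[0,\mu]$, consider the Newton system

$$\nabla H(T)(\Delta Y,\Delta\mu)=-H(T)+(0,0,\mu^+).\tag{11}$$

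Its solution satisfies $\mu+\Delta\mu=\mu^+$, and the *Newton point* $Y^+=(W^+,D^+)=Y+\Delta Y$ belongs to $\mathcal A$. For this direction $Z=-F$, so the number $\delta$ of Lemma 4 is

$$\delta=\|(W^+-P,\ D^+-Q)\|_T.$$

**Lemma 5.** *In this situation,*

$$L_Q[W^+]+L_P[D^+]=4\mu\mu^+I,\tag{12}$$

$$g(Y^+)\le N(\mu^+)^2,\qquad g(Y^+)\le(5N-\tfrac12\delta^2)\mu^2.\tag{13}$$

*If $\mathcal S\neq\emptyset$, then also*

$$\delta\le4N+2\beta\operatorname{dist}(Y,\mathcal S)/\mu.\tag{14}$$

**Proof.** We have $\nabla\phi(T)(Y^+,\mu^+)=F-F=0$, so (12) follows from (5). Put $\delta^+=\|(W^+,D^+)\|_T$. Lemma 3 gives

$$g(Y^+)\le2\sqrt N\mu\mu^+\delta^+-(\mu\delta^+)^2=N(\mu^+)^2-(\mu\delta^+-\sqrt N\mu^+)^2.\tag{15}$$

This proves the first inequality in (13). Since $\|(P,Q)\|_T=\sqrt N$, we have $\delta\le\delta^++\sqrt N$. Thus

$$\mu\delta\le|\mu\delta^+-\sqrt N\mu^+|+2\sqrt N\mu.$$

Squaring gives $(\mu\delta^+-\sqrt N\mu^+)^2\ge(\frac12\delta^2-4N)\mu^2$, and the second inequality follows.

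Let $Y^*\in\mathcal S$ be nearest to $Y$, and put $\pi=\langle P,D^*\rangle+\langle Q,W^*\rangle\ge0$. Taking the trace in (3) shows that

$$g(Y)=N\mu^2-\tfrac12\|F\|^2+\langle F,W+D\rangle.$$

By (2),

$$\pi=g(Y)-\langle F,W^*+D^*\rangle\le N\mu^2+\sqrt2\beta\mu\|Y-Y^*\|.$$

Since $W^+\succeq-\delta^+P$ and $D^+\succeq-\delta^+Q$, identity (2) also gives $g(Y^+)\ge-\delta^+\pi$. Comparison with (15) yields $\delta^+\le2\sqrt N+\pi/\mu^2$, and (14) follows. ∎

## 4. The algorithm and its convergence analysis

We restate the method of [19], with stopping tolerance zero. Its parameters are $\beta>1$ and $\sigma,\alpha_1,\alpha_2\in(0,1)$. We write $\sigma'=\sigma(1-1/\beta)$.

**Step 0.** Choose $T^0\in\mathcal N(\beta)$ and set $k=0$.

**Step 1 (Predictor step).** Solve (11) at $T^k$ with target $0$, and let $Y^+$ be the Newton point. Consider the test

$$\|H(Y^+,\alpha_1^r\mu_k)\|\le\beta\alpha_1^r\mu_k.\tag{16}$$

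If it fails for $r=0$ or for $r=1$, the predictor is *rejected*, and $\hat T^k=T^k$. Otherwise it is *accepted*, and $\hat T^k=(Y^+,\alpha_1^s\mu_k)$, where $s\ge1$ is the largest integer such that (16) holds for $r=0,\dots,s$.

**Step 2 (Corrector step).** Solve (11) at $\hat T^k$ with target $\|H(\hat T^k)\|/\beta$, and call the solution $\Delta^k$. Let $t_k$ be the largest $t\in\{1,\alpha_2,\alpha_2^2,\dots\}$ such that

$$\|H(\hat T^k+t\Delta^k)\|\le(1-\sigma't)\|H(\hat T^k)\|.\tag{17}$$

Set $T^{k+1}=\hat T^k+t_k\Delta^k$, increase $k$ by one, and return to Step 1.

**Remark.** (i) Any $W^0\in\mathcal E$ and $\mu_0>0$ are admissible: take $D^0=G(W^0)$ and $\beta$ large enough.

(ii) If (16) holds for every $r$, then $Y^+\in\mathcal S$ by continuity, and the algorithm stops with an exact solution. The convergence results below concern the remaining case, in which the sequence is infinite.

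We write $h_k=\|H(T^k)\|$ and $g_k=g(Y^k)$, with hats for the same quantities at $\hat T^k$. Let $\delta_k$ be the number $\delta$ of the $k$th corrector direction. Put

$$\rho=(1-\sigma)\Big(1-\frac1\beta\Big),\qquad c=\frac{\alpha_2\rho}{6},\qquad\ell=\frac{\ln(\beta/\alpha_1)}{\sigma'},\qquad c_0=\frac{2+\ell}{c\,\alpha_1^2(1-\alpha_1)}.$$

These constants depend only on the four parameters. Finally, put

$$\Gamma=\max\{0,\ g_0/\mu_0\}+(6N+\beta)\mu_0.$$

**Lemma 6.** *The algorithm is well defined, and the following statements hold for all $k$.*

(i) *$T^k,\hat T^k\in\mathcal N(\beta)$ and $\hat\mu_k/\beta\le\mu_{k+1}\le\hat\mu_k\le\mu_k$.*

(ii) *$g_k\le\Gamma\mu_k$ and $\hat g_k\le\Gamma\hat\mu_k$.*

(iii) *We have*

$$t_k\ge\frac{\alpha_2\rho}{\beta+3\sqrt N+3\delta_k^2},\tag{18}$$

$$g_{k+1}\le(1-t_k)\hat g_k+\big((6N+\beta)t_k-c\big)\hat\mu_k^2.\tag{19}$$

(iv) *If $p<q$ and $\mu_q>\alpha_1\mu_p$, then the predictor is rejected in iterations $p,\dots,q-1$, and $\sum_{j=p}^{q-1}t_j\le\ell$.*

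**Proof.** Suppose that $T^k\in\mathcal N(\beta)$. Then $\hat T^k\in\mathcal N(\beta)$ by Step 1, and the corrector target $\mu^+=\hat h_k/\beta$ lies in $[\hat\mu_k/\beta,\hat\mu_k]$. Let

$$0<t\le\rho/(\beta+3\sqrt N+3\delta_k^2).$$

Then $t<1$ and $t\delta_k<1$. We apply Lemma 4 at $\hat T^k$, using $\|F\|^2/\hat\mu_k\le\beta\hat h_k$ and $\tau^2/\hat\mu_k\le\hat h_k$. This gives

$$\|H(\hat T^k+t\Delta^k)\|\le\Big[1-\Big(1-\frac1\beta\Big)t+\frac{t^2(\beta+2\sqrt N+2\delta_k^2)}{1-t\delta_k}\Big]\hat h_k.$$

Since $\delta_k\le\sqrt N+\delta_k^2$, we have $t(\beta+2\sqrt N+2\delta_k^2)\le\rho-t\delta_k\le\rho(1-t\delta_k)$. Hence (17) holds for this $t$, which proves (18).

The number $\mu_{k+1}=(1-t_k)\hat\mu_k+t_k\mu^+$ lies in $[\hat h_k/\beta,\hat\mu_k]$, and $h_{k+1}\le\hat h_k$. This proves (i) by induction.

Let $g^+$ be the gap at the corrector's Newton point. By linearity,

$$g_{k+1}=(1-t_k)\hat g_k+t_kg^+.$$

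By (13), an accepted predictor has $\hat g_k\le0$, and $g^+\le N(\mu^+)^2\le\Gamma\mu^+$. So (ii) follows by induction. Inequality (18) gives $\frac12t_k\delta_k^2\ge c-\frac16t_k(\beta+3\sqrt N)$. Inserting this in the second inequality of (13) proves (19).

An accepted predictor reduces $\mu$ by at least the factor $\alpha_1$, which gives the first part of (iv). The second part follows from

$$\alpha_1\mu_p<\mu_q\le h_q\le\beta\mu_p\exp\Big(-\sigma'\sum_{j=p}^{q-1}t_j\Big).\qquad∎$$

The next lemma says that $\mu_k$ can decrease slowly only if the gap becomes very negative.

**Lemma 7.** *Let $\gamma_k=\max\{0,-g_0/\mu_0,\dots,-g_k/\mu_k\}$. Then*

$$(k+1)\mu_k\le c_0(\Gamma+\gamma_k).\tag{20}$$

**Proof.** Fix $\nu=\alpha_1^i\mu_0$ with $i\ge0$. The indices $j\le k$ with $\alpha_1\nu<\mu_j\le\nu$, if there are any, form an interval $p,\dots,q$. For $p\le j<q$, Lemma 6(iv) gives $\hat T^j=T^j$. Since $-g_j\le\gamma_k\nu$ and $(6N+\beta)\mu_j^2\le\Gamma\nu$, inequality (19) yields

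$$c\,\alpha_1^2\nu^2\le g_j-g_{j+1}+t_j(\Gamma+\gamma_k)\nu.$$

We sum over $j$ and use $g_p\le\Gamma\nu$, $-g_q\le\gamma_k\nu$ and $\sum t_j\le\ell$. This gives

$$c\,\alpha_1^2\nu\,(q-p)\le(1+\ell)(\Gamma+\gamma_k).$$

As $c\,\alpha_1^2\nu\le\Gamma$, the interval contains at most $(2+\ell)(\Gamma+\gamma_k)/(c\,\alpha_1^2\nu)$ indices. Only values $\nu\ge\mu_k$ occur, and the sum of their reciprocals is at most $1/((1-\alpha_1)\mu_k)$. ∎

**Theorem 8.** *Let the data, the parameters and $T^0\in\mathcal N(\beta)$ be arbitrary.*

(i) *If $(P)$ and $(D)$ are feasible, with optimal values $v_P\ge v_D$, then $\|H(T^k)\|=O(k^{-1/2})$. The sequences $C\bullet X^k$ and $b^Ty^k$ are bounded, and their accumulation points lie in $[v_D,v_P]$.*

(ii) *If $\mathcal S\ne\emptyset$ and $d=\min\{\|Y^*\|:Y^*\in\mathcal S\}$, then for all $k$,*

$$\|H(T^k)\|\le\beta\mu_k\le\frac{\beta c_0(\Gamma+\beta d)}{k+1},\qquad-\beta d\,\mu_k\le C\bullet X^k-b^Ty^k\le\Gamma\mu_k.$$

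(iii) *If $\mathcal S$ is nonempty and bounded, in particular if $(P)$ and $(D)$ are strictly feasible, then $\operatorname{dist}(Y^k,\mathcal S)\to0$ and $\operatorname{dist}(\hat Y^k,\mathcal S)\to0$. Hence the iterates are bounded.*

(iv) *If $\mu_k\not\to0$, then $(P)$ or $(D)$ is infeasible, and $g_k\le-c'k$ for some $c'>0$ and all large $k$. The matrices $V^k=W^k/|g_k|$ then satisfy*

$$\langle G(0),V^k\rangle=-1,\qquad V^k\succeq-O(1/k)\,I,\qquad MV^k\succeq-O(1/k)\,I.$$

With zero in place of $O(1/k)$, the relations in (iv) are the Farkas certificate that $(P)$ and $(D)$ are not both feasible.

**Proof.** Let $\tilde Y\in\mathcal A$ satisfy $\tilde W\succeq0$ and $\tilde D\succeq0$. Since $W^j\succeq\phi(T^j)$ and $D^j\succeq\phi(T^j)$, identity (2) gives

$$g_j\ge-g(\tilde Y)-\beta\mu_j\|\tilde W+\tilde D\|\qquad\text{for all }j.\tag{21}$$

(i) By (21), $\gamma_k\le g(\tilde Y)/\mu_k+\beta\|\tilde W+\tilde D\|$. So (20) shows that $(k+1)\mu_k^2$ is bounded.

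Let $\tilde y$ be dual feasible with slack matrix $\tilde S$. By Lemma 1,

$$C\bullet X^k=b^T\tilde y+\tilde S\bullet X^k+\sum_i\tilde y_i(A_i\bullet X^k-b_i)\ge b^T\tilde y-O(\mu_k).$$

Hence $\liminf C\bullet X^k\ge v_D$. In the same way, $\limsup b^Ty^k\le v_P$. The assertion now follows from $C\bullet X^k\le b^Ty^k+\Gamma\mu_k$.

(ii) Take for $\tilde Y$ the solution of least norm. Then $g(\tilde Y)=0$ and $\|\tilde W+\tilde D\|=d$. Thus (21) gives $g_j\ge-\beta d\mu_j$ and $\gamma_k\le\beta d$. Apply Lemmas 6(ii) and 7.

(iii) Consider the closed convex sets

$$\mathcal K_\eta=\{Y\in\mathcal A:\ W\succeq-\eta I,\ D\succeq-\eta I,\ g(Y)\le\eta\}.$$

They decrease to $\mathcal S$ as $\eta\downarrow0$. Both $Y^k$ and $\hat Y^k$ belong to $\mathcal K_{\eta_k}$, where $\eta_k=(\beta+\Gamma)\mu_k\to0$.

Suppose that a subsequence stays at distance at least $\epsilon>0$ from $\mathcal S$. On the segments joining its members to a fixed solution, choose points at distance exactly $\epsilon$ from $\mathcal S$. These points are bounded and belong to the corresponding sets $\mathcal K_{\eta_k}$. Any accumulation point therefore lies in $\mathcal S$ and at distance $\epsilon$ from $\mathcal S$, which is impossible.

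(iv) Infeasibility follows from (i). Let $\mu_k\to\mu_\infty>0$. By Lemma 6(iv), the predictor is eventually always rejected, and $\sum t_k<\infty$. Choose $k_0$ so large that $\sum_{j\ge k_0}t_j\le\frac12$ and, by (19),

$$g_{k+1}\le(1-t_k)g_k-\tfrac12c\mu_\infty^2\qquad(k\ge k_0).$$

Every product of distinct factors $1-t_j$ with $j\ge k_0$ is at least $\frac12$. Hence

$$g_k\le|g_{k_0}|-\tfrac14c\mu_\infty^2(k-k_0).$$

Finally, $W^k\succeq-\beta\mu_0I$ and $MW^k=D^k-G(0)\succeq-(\beta\mu_0+\|G(0)\|)I$. Divide these inequalities by $|g_k|$. ∎

We turn to faster rates.

**Definition 9.** The problem *satisfies the error bound* if $\mathcal S$ is nonempty and bounded and there are $\kappa,\epsilon_0>0$ such that

$$\operatorname{dist}(Y,\mathcal S)\le\kappa\|\phi(Y,0)\|\qquad\text{for all }Y\in\mathcal A\text{ with }\operatorname{dist}(Y,\mathcal S)\le\epsilon_0.\tag{22}$$

When $\mathcal S$ is a single point, this is an isolated calmness condition. For characterizations of isolated calmness in SDP, see [9]. By Lemma 2, the error bound implies

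$$\operatorname{dist}(Y,\mathcal S)\le\kappa(\beta+\sqrt{2N})\mu\qquad\text{for }T\in\mathcal N(\beta)\text{ with }\operatorname{dist}(Y,\mathcal S)\le\epsilon_0.\tag{23}$$

**Theorem 10.** *If the problem satisfies the error bound, then from every starting point $\|H(T^k)\|$ and $\operatorname{dist}(Y^k,\mathcal S)$ converge to zero at least R-linearly.*

**Proof.** By Theorem 8(iii), inequality (23) applies to $T^k$ and $\hat T^k$ for all large $k$. By (14), the sequence $\delta_k$ is bounded, so (18) gives $t_k\ge\underline t$ for some $\underline t>0$. Take an integer $k_1>\ell/\underline t$. Lemma 6(iv) shows that $\mu_{k+k_1}\le\alpha_1\mu_k$ for all $k$. The result follows from $h_k\le\beta\mu_k$ and (23). ∎

The second part of the next proof is a form of the strong semismoothness of the Fischer–Burmeister function, which is due to Sun and Sun [17]. We give a direct argument for the case needed here.

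**Lemma 11.** *Suppose that the problem satisfies the error bound and that $\mathcal S=\{Y^*\}$. Put $T^*=(Y^*,0)$. Uniformly for $T\in\mathcal N(\beta)$ close to $T^*$, the Newton point with target $0$ satisfies $\|Y^+-Y^*\|=O(\mu^2)$.*

**Proof.** By (23), $\|T-T^*\|=O(\mu)$. We first show that there is a constant $K$, independent of $T$, such that

$$\|\Delta Y\|\le K\|\nabla\phi(T)(\Delta Y,0)\|\qquad\text{whenever }\Delta Y=(U,MU).\tag{24}$$

Let $U\ne0$, $V=MU$ and $Z=\nabla\phi(T)(U,V,0)$. By Lemma 3, $Z\ne0$, so we may scale to $\|Z\|=\mu$. Put $a=\|\Delta Y\|/\mu$ and $\delta=\|(U-Z,V-Z)\|_T$. We have

$$\langle U-Z,V-Z\rangle\ge-\sqrt2\,a\mu^2,\qquad\|L_F[Z]\|\le2\beta\mu^2.$$

Hence (6) and (8) give $\delta^2\le\beta\delta+\sqrt2a$, and so $\delta\le\beta+\sqrt{2a}$.

Let $\bar t=1/(2+2\delta)$. For $0\le t\le\bar t$, Lemmas 2 and 4 give

$$\|\phi(Y+t\Delta Y,0)\|\le K_1\mu,\qquad K_1=2\beta+1+\sqrt{2N}.$$

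Suppose that $\|Y-Y^*\|<\epsilon_0$ and $\kappa K_1\mu<\epsilon_0$. By (22), this segment cannot meet the sphere of radius $\epsilon_0$ about $Y^*$. So (22) applies along all of it, and both endpoints lie within $\kappa K_1\mu$ of $Y^*$. Thus $\bar ta\le2\kappa K_1$, which gives

$$a\le4\kappa K_1(1+\beta+\sqrt{2a}).$$

This bounds $a$ and proves (24).

Next we show that $E=\nabla\phi(T)T^*$ is $O(\mu^2)$. The matrix $R$ at $T^*$ is $R^*=W^*+D^*$. Take the direction $\Delta=T^*-T$. Since $\nabla\phi(T)\Delta=E-F$, the corresponding derivative $\dot R$ satisfies $R+\dot R=R^*-E$. By Lemma 2, the matrices $\dot R$, $R-R^*$ and $E$ are all $O(\mu)$. The algebraic identity (10), with $t=1$, gives $(R^*)^2-(R^*-E)^2=O(\mu^2)$. Therefore $L_{R^*}[E]=O(\mu^2)$.

Partition matrices according to the range (index 1) and the kernel (index 2) of $R^*$. We have just shown that $E_{11}$ and $E_{12}$ are $O(\mu^2)$. Both $W^*$ and $D^*$ vanish on the kernel of $R^*$. So the $(2,2)$ block of $L_R[E]=L_Q[W^*]+L_P[D^*]$ is zero, that is,

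$$L_{R_{22}}[E_{22}]=-R_{21}E_{12}-E_{21}R_{12}=O(\mu^3).$$

Since $R_{22}\succeq\sqrt2\mu I$, we obtain $E_{22}=O(\mu^2)$.

Finally, $\nabla\phi(T)(Y^+,0)=0$, so $\nabla\phi(T)(Y^+-Y^*,0)=-E$. Apply (24). ∎

**Theorem 12.** *Suppose that the problem satisfies the error bound and that $\mathcal S=\{Y^*\}$. Let $T^*=(Y^*,0)$ and $z=\dim\ker(W^*+D^*)$. Then $T^k\to T^*$ from every starting point, and the following hold.*

(i) *If $\beta^2>1+2z$, then $\mu_{k+1}=O(\mu_k^2)$ and $\|T^{k+1}-T^*\|=O(\|T^k-T^*\|^2)$.*

(ii) *If $\beta^2<1+2z$, then $\mu_{k+1}\ge\mu_k/\beta$ for all large $k$, so the convergence is only linear.*

**Proof.** Convergence follows from Theorem 8. By (23), $\mu_k\le\|T^k-T^*\|=O(\mu_k)$.

With $R^*=W^*+D^*$, we have $\phi(Y^*,\nu)=R^*-((R^*)^2+2\nu^2I)^{1/2}$. This matrix has $z$ eigenvalues equal to $-\sqrt2\nu$, and its other eigenvalues are $O(\nu^2)$. By Lemmas 2 and 11, the $k$th predictor point satisfies

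$$\|\phi(Y^+,\nu)\|=\sqrt{2z}\,\nu+O(\mu_k^2),\qquad\text{uniformly for }0<\nu\le\mu_k.$$

The test (16) requires $\|\phi(Y^+,\nu)\|\le\sqrt{\beta^2-1}\,\nu$ at $\nu=\alpha_1^r\mu_k$.

In case (i), there is a constant $K$ such that this inequality holds for all $\nu\in[K\mu_k^2,\mu_k]$ when $k$ is large. The predictor is then accepted, and $\alpha_1^{s+1}\mu_k<K\mu_k^2$. Hence $\mu_{k+1}\le\hat\mu_k\le K\mu_k^2/\alpha_1$, which gives both estimates.

In case (ii), the test fails at $r=0$ for all large $k$. Then $\hat\mu_k=\mu_k$, and Lemma 6(i) and Theorem 10 complete the proof. ∎

**Remark.** Theorem 12 contains [19, Theorem 10]. If every element of the Clarke Jacobian $\partial H(T^*)$ is invertible, then $H$ has a Lipschitz continuous local inverse at $T^*$ by Clarke's inverse function theorem [5]. This gives (22) and, since $\mathcal S$ is convex, uniqueness. The condition $\beta^2>1+2N$ used in [19] implies $\beta^2>1+2z$. At a strictly complementary solution $z=0$, so Theorem 12(i) allows every $\beta>1$.

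## 5. Sharpness of the results

We first show that the hypothesis of Theorem 12 is strictly weaker than invertibility of the generalized Jacobians. Let $J=\begin{pmatrix}0&1\\1&0\end{pmatrix}$.

**Example 13.** Take $n=2$, $m=3$ and

$$C=I,\quad A_1=\operatorname{diag}(1,0),\quad A_2=J,\quad A_3=J+\operatorname{diag}(0,1),\quad b=(1,0,0)^T.$$

A solution is $X^*=\operatorname{diag}(1,0)$, $y^*=(1,0,0)^T$. Its dual slack is $S^*=\operatorname{diag}(0,1)$, and all three constraints are active. Thus $z=2$.

For $Y\in\mathcal A$ near $Y^*$, put $\theta=\|\phi(Y,0)\|+\|Y-Y^*\|^2$. The matrix block and the first scalar block of $\phi(\cdot,0)$ are smooth near $Y^*$. Linearizing them shows that

$$y_1-1,\qquad X_{22},\qquad X_{12}-y_2-y_3,\qquad X_{11}-1$$

are $O(\theta)$. For scalars we have $|\min\{a,a'\}|\le2|\phi(a,a',0)|$. So the last two blocks give $\min\{y_i,2y_2+2y_3\}=O(\theta)$ for $i=2,3$.

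It follows first that $y_2,y_3\ge-O(\theta)$. Taking the larger of the two then gives $y_2,y_3=O(\theta)$. Hence $\|Y-Y^*\|=O(\theta)$, and therefore $\|Y-Y^*\|=O(\|\phi(Y,0)\|)$ near $Y^*$. The solution is unique and the error bound holds. By Theorem 12, the method converges Q-quadratically whenever $\beta>\sqrt5$.

Now consider the points $(W,D^*,0)$ with $W=\operatorname{diag}(X^*,1,\epsilon,\epsilon)$ and $\epsilon\downarrow0$. There $R\succ0$, so $H$ is smooth and (5) holds with $P=W$ and $Q=D^*$. Let $U$ have matrix block zero and scalar blocks $0,1,-1$. Then $MU$ has matrix block $\operatorname{diag}(0,1)$ and zero scalar blocks. By (5), $\nabla H$ annihilates $(U,MU,0)$ at all these points. So $\partial H(T^*)$ contains a singular element. The solution is also primal degenerate, since $A_2-A_3$ is supported on the kernel of $X^*$.

Our last result shows that the dependence on $d$ in Theorem 8(ii) cannot be improved. The mechanism is the Maratos effect: the Newton direction is tangent to the curved boundary of the cone, so only very short steps stay in the neighborhood.

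**Theorem 14.** *Fix the parameters $\beta,\sigma,\alpha_1,\alpha_2$. There is $c_1>0$ such that, for every sufficiently large $\Lambda$, there are a problem and a starting point with the following properties.*

(i) *The problem has $n=2$ and $m=1$ and is strictly feasible. Its solution is unique and strictly complementary, and $d\le2\Lambda$.*

(ii) *The starting point has $\mu_0=1$ and $g_0=0$, and $\mu_k\ge3/4$ for all $k\le c_1\Lambda$.*

**Proof.** Fix $e\in(0,1]$ with $4e^2\le\beta^2-1$, and put $\xi=4/e$. For $\Lambda\ge2\xi$ take

$$C=\Lambda I+eJ,\quad A_1=I,\quad b_1=\Lambda,\qquad X^0=\operatorname{diag}(\Lambda-\xi,\xi),\quad y^0=\Lambda,\quad\mu_0=1.$$

The unique solution is $X^*=\frac\Lambda2(I-J)$, $y^*=\Lambda-e$, with dual slack $e(I+J)$, and (i) is immediate. Also $g_0=0$. Since $J^2=I$, the matrix $R$ at $T^0$ is diagonal. The two off-diagonal entries of $\phi(T^0)$ equal $e$, and its three diagonal entries have modulus at most $e/2$. Hence $T^0\in\mathcal N(\beta)$.

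In the rest of the proof all constants depend only on $\beta$ and $e$, and $\Lambda$ is large. Let $\Omega$ be the set of $T\in\mathcal N(\beta)$ such that

$$\tfrac12\le\mu\le1,\quad|y-\Lambda|\le1,\quad|\operatorname{tr}X-\Lambda|\le1,\quad\lambda_{\min}(X)\le\xi+1,\quad|X_{12}|\le\Lambda/4.$$

We claim that there is $K\ge1$ such that, for $T\in\Omega$, any target $\mu^+\in[0,\mu]$ and any $t\in[0,1]$, the solution of (11) satisfies

$$|\Delta y|\le K,\qquad|\operatorname{tr}\Delta X|\le K,\qquad\|\Delta X\|\le K\Lambda,\tag{25}$$

$$\lambda_{\min}(X+t\Delta X)\le\lambda_{\min}(X)+Kt-t^2\Lambda/K.\tag{26}$$

To prove the claim, note that $\lambda_{\min}(X)\ge-\beta$. So the eigenvalues of $X$ are $\Lambda+O(1)$ and $O(1)$. Pass to an eigenbasis of $X$, with the large eigenvalue first, and give the scalar block the index 3.

In this basis $J$ is orthogonal and traceless. Its diagonal entries have modulus $|\langle J,X\rangle|/(\Lambda+O(1))\le\frac12+o(1)$. Hence the dual slack $S=(\Lambda-y)I+eJ$ satisfies $e/2\le|S_{12}|\le e$.

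Since $F$ and $D$ are $O(1)$, we have

$$Q=O(1),\qquad P_{11},P_{33}=\Lambda+O(1),\qquad P_{12},P_{22}=O(1).$$

The entries $(1,1)$, $(1,2)$ and $(3,3)$ of (3) show that $Q_{11},Q_{12},Q_{33}=O(1/\Lambda)$. Its $(2,2)$ entry then gives $P_{22}Q_{22}\ge1/8$. So $Q_{22}$ lies between two positive constants.

Describe the Newton point by

$$w=X^+_{12}/\Lambda,\qquad p=X^+_{22},\qquad q=S^+_{11},\qquad r=\operatorname{tr}X^+-\Lambda,$$

and put $\omega=1+|w|+|p|+|q|+|r|$. Since $\Delta S=-\Delta y\,I$, the remaining entries are

$$X^+_{11}=\Lambda+r-p,\qquad S^+_{12}=S_{12},\qquad S^+_{22}=q+O(1),\qquad y^+=\Lambda-q+O(1).$$

The entries $(1,1)$, $(3,3)$, $(1,2)$ and $(2,2)$ of (12) read

$$\begin{aligned}
Q_{11}X^+_{11}+Q_{12}\Lambda w+P_{11}q+P_{12}S_{12}&=2\mu\mu^+,\\
Q_{33}y^++P_{33}r&=2\mu\mu^+,\\
(Q_{11}+Q_{22})\Lambda w+Q_{12}(\Lambda+r)+(P_{11}+P_{22})S_{12}+P_{12}(q+S^+_{22})&=0,\\
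Q_{12}\Lambda w+Q_{22}p+P_{12}S_{12}+P_{22}S^+_{22}&=2\mu\mu^+.
\end{aligned}$$

In turn they give

$$q=O(\omega/\Lambda),\qquad r=O(\omega/\Lambda),\qquad Q_{22}w=-S_{12}+O(\omega/\Lambda),\qquad p=O(1+|w|+|q|).$$

Thus $\omega=O(1+\omega/\Lambda)$, and so $\omega=O(1)$. Moreover, $|w|$ lies between two positive constants. This proves (25).

The matrix $B=X+t\Delta X$ has

$$B_{22}=\lambda_{\min}(X)+O(t),\qquad B_{12}=t\Lambda w,\qquad\zeta:=B_{11}-B_{22}=\Lambda+O(1).$$

So (26) follows from the formula

$$\lambda_{\min}(B)=B_{22}-\frac{2B_{12}^2}{\zeta+\sqrt{\zeta^2+4B_{12}^2}}.$$

This proves the claim.

Now let $T^k\in\Omega$. By (26) with $t=1$, the predictor point has $\lambda_{\min}(X^+)<-\beta$. By Lemma 1, the predictor is rejected. Since $\lambda_{\min}(X^{k+1})\ge-\beta$, inequality (26) also shows that $t_k=O(\Lambda^{-1/2})$.

Put $\Sigma_k=\sum_{j<k}t_j$. By induction, (25), (26) and $\mu_{j+1}\ge(1-t_j)\mu_j$ show that $T^k\in\Omega$ and $\mu_k\ge1-\Sigma_k\ge3/4$ as long as $\Sigma_k\le1/(4K)$. By Theorem 8(ii), there is therefore a first index $k$ with $\Sigma_k>1/(8K)$. For large $\Lambda$ this index satisfies $\Sigma_k\le1/(4K)$.

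Summing (26) over $j<k$ gives

$$\frac\Lambda K\sum_{j<k}t_j^2\le\xi+\beta+1.$$

By the Cauchy–Schwarz inequality,

$$\frac1{64K^2}<\Sigma_k^2\le k\sum_{j<k}t_j^2\le\frac{kK(\xi+\beta+1)}{\Lambda}.$$

This proves (ii) with $c_1=1/(64K^3(\xi+\beta+1))$. ∎

**Remark.** Multiplying $C$, $b$ and $T^0$ by a positive number multiplies all iterates by the same number. With the factor $2\varepsilon$, Theorem 14 gives problems with $\Gamma=O(\varepsilon)$ on which reaching $\|H(T^k)\|\le\varepsilon$ takes at least a fixed multiple of $d/\varepsilon$ iterations. This matches Theorem 8(ii). For rational $e$ and integer $\Lambda$, the unscaled data have $O(\log\Lambda)$ bits, so the number of iterations is exponential in the input length.

## References

[1] J. Burke and S. Xu, 'Complexity of a noninterior path-following method for the linear complementarity problem', *J. Optim. Theory Appl.* **112** (2002), 53–76.

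[2] Z. X. Chan and D. F. Sun, 'Constraint nondegeneracy, strong regularity, and nonsingularity in semidefinite programming', *SIAM J. Optim.* **19** (2008), 370–396.

[3] X. Chen and P. Tseng, 'Non-interior continuation methods for solving semidefinite complementarity problems', *Math. Program.* **95** (2003), 431–474.

[4] C. B. Chua and Z. Li, 'A barrier-based smoothing proximal point algorithm for NCPs over closed convex cones', *SIAM J. Optim.* **23** (2013), 745–769.

[5] F. H. Clarke, 'On the inverse function theorem', *Pacific J. Math.* **64** (1976), 97–102.

[6] Y.-H. Dai, R. Diao, X.-W. Liu and R.-J. Zhang, 'Polynomial iteration complexity of a path-following smoothing Newton method for symmetric cone programming', arXiv:2604.04376 (2026).

[7] Z. Deng, J. Hu, K. Deng and Z. Wen, 'An efficient primal dual semismooth Newton method for semidefinite programming', arXiv:2504.14333 (2025).

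[8] F. Feng, C. Ding and X. Li, 'A quadratically convergent semismooth Newton method for nonlinear semidefinite programming without generalized Jacobian regularity', arXiv:2402.13814 (2024).

[9] D. Han, D. F. Sun and L. Zhang, 'Linear rate convergence of the alternating direction method of multipliers for convex composite quadratic and semi-definite programming', arXiv:1508.02134 (2015).

[10] K. Hotta, M. Inaba and A. Yoshise, 'A complexity analysis of a smoothing method using CHKS-functions for monotone linear complementarity problems', *Comput. Optim. Appl.* **17** (2000), 183–201.

[11] Z. H. Huang and T. Ni, 'Smoothing algorithms for complementarity problems over symmetric cones', *Comput. Optim. Appl.* **45** (2010), 557–579.

[12] C. Kanzow and C. Nagel, 'Semidefinite programs: new search directions, smoothing-type methods, and numerical results', *SIAM J. Optim.* **13** (2002), 1–23.

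[13] L. Liang, D. F. Sun and K.-C. Toh, 'A squared smoothing Newton method for semidefinite programming', arXiv:2303.05825 (2023).

[14] A. Mohammad-Nezhad, P. Sampourmahani and T. Terlaky, 'Ramification of weighted central paths and super-linear interior-point methods for semi-definite optimization', arXiv:2611.07080 (2026).

[15] Yu. Nesterov and A. Nemirovskii, *Interior-Point Polynomial Algorithms in Convex Programming* (SIAM, Philadelphia, PA, 1994).

[16] M. Shida, S. Shindoh and M. Kojima, 'Existence and uniqueness of search directions in interior-point algorithms for the SDP and the monotone SDLCP', *SIAM J. Optim.* **8** (1998), 387–396.

[17] D. F. Sun and J. Sun, 'Strong semismoothness of the Fischer–Burmeister SDC and SOC complementarity functions', *Math. Program.* **103** (2005), 575–581.

[18] P. Tseng, 'Merit functions for semi-definite complementarity problems', *Math. Program.* **83** (1998), 159–185.

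[19] C. Wu and G. Chen, 'Predictor–corrector smoothing Newton method for solving semidefinite programming', *Bull. Aust. Math. Soc.* **79** (2009), 367–376.
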